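# FORWARD-KL TRACKING WITHOUT EXPONENTIAL MOMENTS: SHARP BOUNDS FOR ANNEALED JUMP PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An annealed Markov chain lags behind its moving target, and the lag can be bounded by the energy needed to transport the target. For reverse KL, the mean of this energy is enough. For forward KL, existing transport bounds either use an exponential moment or lose a factor $D$, a bound on the log-likelihood ratio that is typically of the order of the dimension. We prove a forward-KL theorem that uses one finite moment, retains the decay of initialization error, and contains the exponential-moment theorem as a limit. Matching lower bounds show that the critical moment order is $(1+o(1))\log D/\log\log D$. We also identify the exact worst-case forward KL and Rényi divergences under a prescribed quantile profile of the energy. For the mean-field Ising model, we reduce the annealing complexity from $O(d^5/\varepsilon)$ to $\widetilde O(d^2/\varepsilon)$ updates. The exponent $2$ is optimal for the linear schedule at the critical temperature.

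## 1 INTRODUCTION

Annealing samples a difficult distribution $\pi_1$ by running a Markov process whose equilibrium moves along a path $(\pi_s)_{s\in[0,1]}$ during a time $T$. Transport arguments bound the error of the output law $\rho_T$ even when the frozen dynamics mix slowly. Guo et al. (2025) developed this approach for Langevin dynamics. For jump processes started at $\pi_0$, He et al. (2026) proved that $\mathrm{KL}(\pi_1\|\rho_T)\le\mathcal A_0/(4T)$, where $\mathcal A_0$ integrates the mean of a local transport energy.

The forward divergence $\mathrm{KL}(\rho_T\|\pi_1)$ is harder to control, because it penalizes mass left in regions that the target has vacated. Nitanda et al. (2026) bound it for diffusions using exponential moments of the energy. Anonymous (2026, Theorem 1), the starting point of this paper, proves the corresponding result for jump processes. However, a state of negligible probability can dominate an exponential moment. Alternatively, the reverse-KL bound can be converted using $\rho_T/\pi_1\le e^D$ (see Sason & Verdú, 2016), at the price of a factor of order $D$.

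We therefore ask: *How much integrability of the transport energy does forward-KL tracking require?* We answer this by controlling the upper tail of the likelihood ratio separately from its entropy. Our results are the following.

1. We prove a forward-KL bound that uses only the $p$-th moment of the energy (Theorem 1). Letting $p\to\infty$ recovers the theorem of Anonymous (2026) with the same constants. For $\rho_0=\pi_0$ and $p$ of order $\log D$, the leading term is $\mathcal A_0/(4T)$, as for reverse KL (Corollary 1).
2. We prove matching lower bounds for every moment order (Theorem 2). We also solve the worst-case problem exactly when a quantile profile of the energy is prescribed (Theorem 3).
3. We show that annealed Glauber dynamics samples the mean-field Ising model with $\widetilde O(d^2/\varepsilon)$ updates at every fixed temperature. At criticality it needs $\Omega(d^2)$ updates (Theorem 4).

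## 2 PRELIMINARIES

We work in the setting of Anonymous (2026). An *annealing system* consists of a finite connected graph $(\Omega,E)$, a $C^1$ path $(\pi_s)_{s\in[0,1]}$ of strictly positive distributions, and symmetric capacities $c_s(x,y)$. The capacities are continuous in $s$ and positive exactly on edges. They define the reversible generator and Dirichlet form

$$L_sF(x)=\sum_y\frac{c_s(x,y)}{\pi_s(x)}\big(F(y)-F(x)\big),\qquad \mathcal E_s(F,K)=\sum_{\{x,y\}\in E}c_s(x,y)\big(F(x)-F(y)\big)\big(K(x)-K(y)\big).$$

For a horizon $T>0$, the law of the annealed process solves $\partial_t\rho_t=L_{t/T}^*\rho_t$. Write $f_s=\rho_{Ts}/\pi_s$, let $\mathbb E_s$ denote expectation under $\pi_s$, and set $h(u)=u\log u-u+1$. Then $\mathrm{KL}(\rho_{Ts}\|\pi_s)=\mathbb E_sh(f_s)$. Norms of functions indexed by $s$ are taken in $L^p(\pi_s)$.

**Assumption 1 (Modified log-Sobolev inequality).** *There is a bounded measurable function $\lambda_s\ge0$ such that $\mathcal E_s(g,\log g)\ge2\lambda_s\,\mathbb E_s[g\log(g/\mathbb E_sg)]$ for all $g>0$.*

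The choice $\lambda_s=0$ is always available.

### 2.1 Transport Energies and Their Moments

An *admissible flux* is a measurable family of antisymmetric edge functions $J_s$ with $\partial_s\pi_s(x)+\sum_yJ_s(x,y)=0$ for almost every $s$. Its symmetric and outgoing local energies are

$$G_s(x)=\frac1{2\pi_s(x)}\sum_{y\sim x}\frac{J_s(x,y)^2}{c_s(x,y)},\qquad G_s^+(x)=\frac1{\pi_s(x)}\sum_{y\sim x}\frac{(J_s(x,y))_+^2}{c_s(x,y)}.$$

The first is the energy of Anonymous (2026). The second charges each edge to the endpoint that loses mass, in the spirit of upwind transport on graphs (Chow et al., 2012). We have $G_s^+\le2G_s$ and $\mathbb E_sG_s^+=\mathbb E_sG_s$.

We only consider fluxes whose quadratic action $\mathcal A_0=\int_0^1\mathbb E_sG_s\,ds$ is finite. All bounds below may be optimized over the flux. The exponential cost used in earlier work is $\mathfrak E_{\alpha,s}=\alpha^{-1}\log\mathbb E_se^{\alpha G_s}$.

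**Definition 1 (Moment action and truncated cost).** *For real $p\ge1$, set $\mathcal A^{(p)}=\int_0^1\|G_s^+\|_p\,ds$. For $M\ge1$, $\alpha\in(0,\infty]$ and $F\ge0$, set*

$$\mathfrak E^M_{\alpha,s}(F)=\sup\big\{\mathbb E_s[gF]-\alpha^{-1}\mathbb E_sh(g):\ 0\le g\le M,\ \mathbb E_sg\le1\big\}.$$

The truncated cost is controlled by either type of moment:

$$\mathfrak E^M_{\alpha,s}(G_s)\le\mathfrak E_{\alpha,s}\quad(\alpha<\infty),\qquad \mathfrak E^M_{\alpha,s}(F)\le M^{1/p}\|F\|_{L^p(\pi_s)}.\tag{1}$$

For the first bound, average $gz\le h(g)+e^z-1$ with $z=\alpha(G_s-\mathfrak E_{\alpha,s})$. The second is Hölder's inequality, since $\|g\|_{p/(p-1)}\le M^{1/p}$.

**Definition 2 (Warmness and depth).** *Set $b=\log\max_xf_0(x)$ and*

$$D=\min\Big\{\log\frac1{\min_x\pi_1(x)},\ \ b+\int_0^1\max_x\big(-\partial_s\log\pi_s(x)\big)\,ds\Big\}.$$

Lemma 2 shows that $f_1\le e^D$. For $d$ spins over a fixed alphabet with log-weights of size $O(d)$, we have $D=O(d)$.

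## 3 TRACKING WITH A FINITE MOMENT

Section 3.1 gives the upper bounds, Section 3.2 establishes their optimality, and Section 3.3 treats Glauber dynamics. The proofs are in the appendices.

### 3.1 Continuous-Time Guarantees

**Theorem 1 (Finite-moment forward-KL tracking).** *Suppose Assumption 1 holds. Let $T>0$, $p\ge1$, $\alpha\in(0,\infty]$ and $\theta\in[0,1)$, and define*

$$M=2^pe^b,\qquad \kappa=\frac1{4(1-\theta)T},\qquad w_s=\exp\Big(-2\theta T\int_s^1\lambda_u\,du+\frac{\kappa(1-s)}\alpha\Big).$$

*For every initial law, every admissible flux, and either choice $\mathsf G\in\{G,G^+\}$,*

$$\mathrm{KL}(\rho_T\|\pi_1)\le w_0\,\mathrm{KL}(\rho_0\|\pi_0)+\kappa\int_0^1w_s\,\mathfrak E^M_{\alpha,s}(\mathsf G_s)\,ds+\mathcal R_p,\tag{2}$$

*where*

$$\mathcal R_p=\big(D+\mathbf 1_{\{\theta>0\}}e^{\kappa/\alpha}(1+\log M)\big)\,e^b\Big(\frac{4\mathcal A^{(p)}}{pT}\Big)^p.$$

The first two terms account for likelihood ratios below $M$, and $\theta$ is the share of the dissipation spent on contraction. The remainder accounts for mass whose likelihood ratio exceeds $M$. The depth appears only there, multiplied by a $p$-th power, so a logarithmic moment order absorbs it.

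**Corollary 1 (Explicit bounds).** *Let $p\ge1$ and $a=\mathcal A^{(p)}/T$.*

*(i) Under Assumption 1, if $p\ge b$, then*

$$\mathrm{KL}(\rho_T\|\pi_1)\le e^{-T\int_0^1\lambda}\,\mathrm{KL}(\rho_0\|\pi_0)+\frac eT\int_0^1e^{-T\int_s^1\lambda}\|G_s^+\|_p\,ds+(D+3p)\Big(\frac{4ea}p\Big)^p.$$

*(ii) If $\rho_0=\pi_0$, then $\mathrm{KL}(\rho_T\|\pi_1)\le a/2+D(4a/p)^p$.*

*(iii) If $\rho_0=\pi_0$, $p\ge\max\{12,\log D\}$ and $T\ge\mathcal A^{(p)}$, then*

$$\mathrm{KL}(\rho_T\|\pi_1)\le\min\bigg\{\frac{\mathcal A^{(p)}}T,\ \ \frac{\mathcal A_0}{4T}+\Big(\frac{\mathcal A^{(p)}}T\Big)^{3/2}\bigg\}.\tag{3}$$

**Remark 1 (Comparison with Anonymous (2026, Theorem 1)).** Take $\theta=1/2$, $\alpha<\infty$ and $\mathsf G=G$. Since $\Omega$ is finite and $\mathcal A_0<\infty$, the actions $\mathcal A^{(p)}$ are bounded in $p$. Hence $\mathcal R_p\to0$ as $p\to\infty$, and (1) and (2) give

$$\mathrm{KL}(\rho_T\|\pi_1)\le e^{-T\int_0^1\lambda+\frac1{2\alpha T}}\mathrm{KL}(\rho_0\|\pi_0)+\frac1{2T}\int_0^1e^{-T\int_s^1\lambda+\frac{1-s}{2\alpha T}}\mathfrak E_{\alpha,s}\,ds.\tag{4}$$

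This is their theorem. A finite $p$ can be much better. For every large $N$, Appendix B.3 gives a three-state system with $D=N$ on which (3) is at most $3/T$ for all $T\ge3$. On this system, the right side of (4) exceeds $1$ for all $T\le e^{\sqrt N}$, for every choice of $\alpha$, flux and valid $\lambda$.

**Remark 2 (Comparison with He et al. (2026, Theorem 4.3)).** For $\rho_0=\pi_0$, converting their reverse-KL bound gives forward KL of order $(1+D)\mathcal A_0/T$. This corresponds to $p=1$ in Corollary 1(ii), and it is of order $N/T$ on the three-state system. Bound (3) removes the factor $D$ and has their constant $1/4$ in its leading term.

**Remark 3 (Relation to contraction-based tracking).** Habring & Zach (2026) and Xin et al. (2026) obtain forward-KL and Rényi bounds for diffusions from log-Sobolev inequalities. Costa et al. (2026) track finite chains using spectral gaps. Parts (ii) and (iii) of Corollary 1 involve no mixing constant.

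### 3.2 Optimality

Fix $T>0$. Let $\mathcal K_p(a,\Delta)$ be the supremum of $\mathrm{KL}(\rho_T\|\pi_1)$ over all annealing systems with $\rho_0=\pi_0$ and $D\le\Delta$ that admit a flux with $\mathcal A^{(p)}\le aT$.

**Theorem 2 (Sharpness at every moment order).** *There is a universal $c>0$ such that, for all $p\ge1$, $a>0$ and $\Delta\ge1$,*

$$c\,\min\Big\{\Delta,\ a+\Delta\Big(\frac{ca}p\Big)^p\Big\}\le\mathcal K_p(a,\Delta)\le\min\Big\{\Delta,\ \frac a2+\Delta\Big(\frac{4a}p\Big)^p\Big\}.$$

*In particular, fix $a$, let $p=\gamma\log\Delta/\log\log\Delta$, and let $\Delta\to\infty$. Then $\mathcal K_p(a,\Delta)=\Delta^{1-\gamma+o(1)}$ if $0<\gamma<1$, and $\mathcal K_p(a,\Delta)\le a/2+o(1)$ if $\gamma>1$.*

When the whole distribution of the energy is constrained, the worst case can be found exactly. Let $(s,u)\mapsto Q_s(u)$ be continuous and positive on $[0,1]^2$ and nonincreasing in $u$. Put $\Gamma_s(u)=\int_0^uQ_s$. Call a system *$Q$-dominated* if it admits a flux such that, for almost every $s$,

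$$\mathbb E_s[G_s^+\mathbf 1_A]\le\Gamma_s(\pi_s(A))\qquad\text{for all }A\subseteq\Omega.\tag{5}$$

This holds, for example, if $G_s^+$ is stochastically dominated under $\pi_s$ by $Q_s$ evaluated at a uniform variable.

**Theorem 3 (Exact worst case).** *The nonlinear equation*

$$dY_s=\sigma_s\,dW_s-\tfrac12\sigma_s^2\,ds,\qquad Y_0=0,\qquad \sigma_s^2=\frac{Q_s(U_s(Y_s))}{2T},\qquad U_s(y)=\mathbb P(Y_s>y),\tag{6}$$

*with $W$ a Brownian motion, has a weak solution for which*

$$\sup\mathrm{KL}(\rho_T\|\pi_1)=\mathbb E[Y_1e^{Y_1}],\qquad \sup\mathbb E_{\pi_1}\big[(\rho_T/\pi_1)^q\big]=\mathbb Ee^{qY_1}\quad\text{for all }q>1.$$

*The suprema range over all $Q$-dominated systems with $\rho_0=\pi_0$.*

Thus the worst case assigns the largest energies to the states with the largest likelihood ratios. If $Q_s$ does not depend on $u$, then $Y_1$ is Gaussian. The worst Rényi divergence of order $q\ge1$ is then exactly $\frac q{4T}\int_0^1Q_s\,ds$. Taking a small constant $Q$ shows that the constant $1/4$ in (3) cannot be lowered.

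**Remark 4 (Relation to comparison principles).** Equations of type (6) describe limits of rank-based particle systems (Shkolnikov, 2012; Jourdain & Reygner, 2013). Comparing with a rearranged problem goes back to Talenti (1976), and comparing semimartingales through their volatilities appears in Hajek (1985). Theorem 3 adds that this diffusion dominates every $Q$-dominated annealing system and is a limit of such systems.

### 3.3 Application: Annealed Glauber Dynamics

Let $\mu_\beta(x)\propto\exp(\frac\beta d\sum_{i<j}x_ix_j)$ on $\{-1,1\}^d$, with $d\ge2$. Take $\pi_s=\mu_{s\beta}$ and $\rho_0=\mu_0$. At each ring $t\le T$ of a rate-one Poisson clock, resample a uniformly chosen spin from its conditional law under $\pi_{t/T}$. The expected number of updates is $T$.

**Theorem 4 (Mean-field Ising model).** *There is a universal $C$ such that, for all $\beta>0$ and $\varepsilon\in(0,1]$, we have $\mathrm{KL}(\rho_T\|\mu_\beta)\le\varepsilon$ whenever*

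$$T\ge\frac{C\beta(1+\beta)\,d^2\log^4(d(1+\beta))}{\varepsilon}.$$

*Conversely, if $\beta=1$ and $T=o(d^2)$, then $\mathrm{KL}(\rho_T\|\mu_1)\to\infty$ as $d\to\infty$.*

**Remark 5 (Comparison with earlier Ising bounds).** For the same algorithm, Anonymous (2026, Theorem 2) obtains $O(d^5\beta^2/\varepsilon)$ updates in forward KL. He et al. (2026, Theorem 7.5) obtain this order in reverse KL. Our improvement combines Corollary 1 with a new moment estimate for the flux, Lemma 5. The case $p=1$ of that estimate also reduces the reverse-KL complexity to $O(\beta(1+\beta)d^2\log d/\varepsilon)$.

## 4 CONCLUSION AND DISCUSSION

From a matched start, a depth-independent forward-KL bound requires moments of the transport energy of order about $\log D/\log\log D$, and this order suffices. The extremal likelihood ratio is the exponential of a rank-based diffusion.

These optimality statements concern general reversible systems. For a mismatched start, Corollary 1(i) uses $p\ge b$. We have not determined the optimal joint dependence on $b$ and $\lambda_s$, and we do not treat the fine-tuning dynamics studied by Anonymous (2026).

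## A USEFUL FACTS

By irreducibility, $f_s>0$ for $s>0$. If $\rho_0$ has zeros, we integrate the inequalities below from a positive time and let that time tend to zero.

The first lemma extends the edgewise estimate of Anonymous (2026, Appendix B) from KL to general $\Phi$-entropies (see Chafaï, 2004).

**Lemma 1 ($\Phi$-entropy inequality).** *Let $\Phi$ be convex on $(0,\infty)$ with locally Lipschitz derivative, and put $\varphi(u)=u^2\Phi''(u)$. For $\theta\in[0,1)$ and every $s>0$ at which the continuity equation holds,*

$$\frac d{ds}\mathbb E_s\Phi(f_s)\le-\theta T\,\mathcal E_s(f_s,\Phi'(f_s))+\frac1{4(1-\theta)T}\sum_{(x,y)}\frac{J_s(x,y)^2}{c_s(x,y)}\,\bar\varphi_{xy}.\tag{7}$$

*The sum is over ordered edges with $J_s(x,y)>0$ and $f_s(x)>f_s(y)$, and $\bar\varphi_{xy}$ is the average of $\varphi$ on $[f_s(y),f_s(x)]$. In particular, if $\varphi\le\chi$ with $\chi$ nondecreasing, then*

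$$\frac d{ds}\mathbb E_s\Phi(f_s)\le\frac1{4T}\mathbb E_s[\chi(f_s)G_s^+].\tag{8}$$

*Proof.* Let $\Psi(u)=u\Phi'(u)-\Phi(u)$, so that $\Psi'(u)=u\Phi''(u)\ge0$. Differentiation, reversibility and the continuity equation give

$$\frac d{ds}\mathbb E_s\Phi(f_s)=-T\mathcal E_s(f_s,\Phi'(f_s))+\sum_{J_s(x,y)>0}J_s(x,y)\big(\Psi(f_s(x))-\Psi(f_s(y))\big).$$

Terms with $f_s(x)\le f_s(y)$ are nonpositive. For $u=f_s(x)>v=f_s(y)$, Cauchy–Schwarz gives

$$\Psi(u)-\Psi(v)=\int_v^uz\Phi''(z)\,dz\le\big[(u-v)(\Phi'(u)-\Phi'(v))\,\bar\varphi_{xy}\big]^{1/2}.$$

By Young's inequality, this edge contributes at most

$$(1-\theta)Tc_s(x,y)(u-v)(\Phi'(u)-\Phi'(v))+\frac{J_s(x,y)^2\,\bar\varphi_{xy}}{4(1-\theta)Tc_s(x,y)}.$$

Summing proves (7). For (8), take $\theta=0$ and use $\bar\varphi_{xy}\le\chi(f_s(x))$. □

**Lemma 2 (Maximum likelihood ratio).** *We have $f_1\le e^D$.*

*Proof.* Clearly $f_1\le1/\min\pi_1$. Moreover, $\partial_sf_s=TL_sf_s-f_s\,\partial_s\log\pi_s$, and $L_sf_s\le0$ at a maximizer of $f_s$. Hence $\frac d{ds}\log\max f_s\le\max(-\partial_s\log\pi_s)$ almost everywhere. □

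**Lemma 3 (Tail of the likelihood ratio).** *For $p\ge1$, $M=2^pe^b$ and all $s\in[0,1]$,*

$$\rho_{Ts}(f_s\ge M)\le\tau:=e^b\Big(\frac{4\mathcal A^{(p)}}{pT}\Big)^p.$$

*Proof.* Put $y=(\log u-b)_+$, $S=\sinh(y/2p)$ and $\Phi(u)=S^{2p}$. Since $2p\ge2$, the derivative $\Phi'$ is locally Lipschitz. For $y>0$,

$$\partial_y\Phi=S^{2p-1}\cosh(y/2p),\qquad\partial_y^2\Phi=S^{2p-2}\big(1-\tfrac1{2p}+S^2\big).$$

Using $S\cosh(y/2p)-S^2=(1-e^{-y/p})/2$, we obtain

$$\varphi=\partial_y^2\Phi-\partial_y\Phi=\tfrac12S^{2p-2}\big(1-\tfrac1p+e^{-y/p}\big).$$

Thus $\Phi$ is convex and $\varphi\le\Phi^{1-1/p}$, with the convention $\Phi^0=1$.

Let $Z_s=\mathbb E_s\Phi(f_s)$, so that $Z_0=0$. By (8) and Hölder's inequality, $Z_s'\le\|G_s^+\|_pZ_s^{1-1/p}/(4T)$. Integrating the derivative of $(Z_s+\eta)^{1/p}$ and letting $\eta\downarrow0$ gives $Z_s\le(\mathcal A^{(p)}/(4pT))^p$.

If $u\ge M$, then $e^{-y/p}\le1/2$, and therefore

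$$\Phi(u)=4^{-p}e^y(1-e^{-y/p})^{2p}\ge16^{-p}e^{-b}u.$$

Hence $\mathbb E_s[f_s\mathbf 1_{\{f_s\ge M\}}]\le16^pe^bZ_s\le\tau$. □

## B PROOF OF THEOREM 1

### B.1 Main argument

**Truncated entropy.** Define

$$\Phi(u)=h(u\wedge M)+(u-M)_+\log M,\qquad H_s=\mathbb E_s\Phi(f_s),\qquad g_s=f_s\wedge M.$$

Then $\Phi'(u)=\log(u\wedge M)$ and $\varphi(u)=u\mathbf 1_{\{u<M\}}$. For $u>M$ we have $h(u)-\Phi(u)=\int_M^u\log(z/M)\,dz$. Lemmas 2 and 3 therefore give

$$H_0\le\mathrm{KL}(\rho_0\|\pi_0),\qquad\mathrm{KL}(\rho_T\|\pi_1)\le H_1+D\tau.\tag{9}$$

**Transport term.** For every edge in (7),

$$\bar\varphi_{xy}=\frac{g_s(x)^2-g_s(y)^2}{2(f_s(x)-f_s(y))}\le\frac{g_s(x)+g_s(y)}2\le g_s(x).$$

So the sum in (7) is at most $\mathbb E_s[g_s\mathsf G_s]$ for both choices of $\mathsf G$. Since $\mathbb E_sh(g_s)\le H_s$, Definition 1 gives

$$\mathbb E_s[g_s\mathsf G_s]\le\mathfrak E^M_{\alpha,s}(\mathsf G_s)+H_s/\alpha.$$

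**Dissipation.** Let $t_s=\mathbb E_s(f_s-M)_+=1-\mathbb E_sg_s$. Lemma 3 gives $t_s\le\tau$. Truncation preserves the signs of differences and reduces their size. Together with Assumption 1 and $\mathbb E_sg_s\le1$, this yields

$$\mathcal E_s(f_s,\log g_s)\ge\mathcal E_s(g_s,\log g_s)\ge2\lambda_s\mathbb E_s[g_s\log g_s]=2\lambda_s\big(H_s-(1+\log M)t_s\big).$$

**Completion of the argument.** Substituting both estimates into (7), we get

$$H_s'\le\Big(-2\theta T\lambda_s+\frac\kappa\alpha\Big)H_s+\kappa\,\mathfrak E^M_{\alpha,s}(\mathsf G_s)+2\theta T\lambda_s(1+\log M)\tau.$$

Multiply by $w_s$ and integrate. Since $\int_0^12\theta T\lambda_sw_s\,ds\le\mathbf 1_{\{\theta>0\}}e^{\kappa/\alpha}$, the bounds (9) give (2). □

### B.2 Proof of Corollary 1

Take $\alpha=\infty$ and $\mathsf G=G^+$, and apply (1). For (i), use $\theta=1/2$, $M^{1/p}\le2e$ and $1+\log M\le3p$. For (ii), use $\theta=0$ and $M^{1/p}=2$. In the second case the proof also shows that $H_s\le a/2$ for all $s$.

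For (iii), we have $a\le1$, and

$$D(4a/p)^p\le(4e/p)^pa^p\le(e/3)^{12}a^{12}\le a^{3/2}/2.$$

With (ii), this gives the first bound in (3).

For the second bound, Taylor's formula gives $(u-1)_+^2\le2u\,h(u)$. Cauchy–Schwarz, followed by Hölder's inequality with exponent $p/2$, yields

$$\mathbb E_s[(g_s-1)_+G_s^+]\le\sqrt{2H_s}\,\big(\mathbb E_s[g_s(G_s^+)^2]\big)^{1/2}\le2\sqrt a\,\|G_s^+\|_p.$$

Integrating $H_s'\le\mathbb E_s[g_sG_s^+]/(4T)$ gives $H_1\le\mathcal A_0/(4T)+a^{3/2}/2$. Now apply (9). □

### B.3 The example in Remark 1

On the path graph $1-2-3$, let $\pi_s(1)=(1+s)/4$ and $\pi_s(3)=e^{-N(1+s)}$, with $N$ large. Take $c_s(1,2)=1/8$, $c_s(2,3)=e^{-\sqrt N}\pi_s(3)$ and $\rho_0=\pi_0$.

The unique admissible flux is $J_s(2,1)=1/4$, $J_s(3,2)=N\pi_s(3)$. Hence $D=N$, $G_s^+(1)=0$, $G_s^+(2)\le2$ and $G_s^+(3)=N^2e^{\sqrt N}$. For $p=\log N$,

$$\mathcal A^{(p)}\le2+N^2e^{\sqrt N-N/\log N}\le3.$$

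So (3) is at most $3/T$ for $T\ge3$.

Now let $T\le e^{\sqrt N}$. Linearizing Assumption 1 at $g=1$ in the direction $\mathbf 1_{\{3\}}$ gives $\lambda_s\le2e^{-\sqrt N}$. Thus $e^{-T\int_s^1\lambda}\ge e^{-2}$. With $K=G_s(3)=N^2e^{\sqrt N}/2$, we also have $\mathfrak E_{\alpha,s}\ge\max\{1/2,\,K-2N/\alpha\}$.

If $\alpha\ge4N/K$, the right side of (4) is at least $e^{-2}N^2/8$. Otherwise $1/(2\alpha T)\ge N/16$, and the range $s\le1/2$ contributes at least $e^{-2+N/32-\sqrt N}/8$. Both quantities exceed $1$ for large $N$.

## C PROOF OF THEOREM 2

### C.1 A sequential construction

Let $r:[0,1]\to[0,\infty)$ be continuous and not identically zero, and suppose it vanishes near both endpoints. Define

$$B(t)=\int_0^t\sqrt r,\qquad B=B(1),\qquad\ell=\int_0^1\sqrt{r(t)}\,e^{-\int_t^1r}\,dt\in(0,B].$$

**Lemma 4 (Sequential systems).** *Fix $0<\eta<\bar\omega<1$ and a positive law for a bit $x_0$. For $k=1,\dots,n$, let $\zeta_k\ge0$ be a function of $x_{<k}=(x_0,\dots,x_{k-1})$ with $\omega_k:=\eta+B\zeta_k\le\bar\omega$. Let $\pi$ and $\rho$ be the laws on $\{0,1\}^{n+1}$ with the given law of $x_0$ and*

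$$\pi(x_k=1\mid x_{<k})=\omega_k,\qquad\rho(x_k=1\mid x_{<k})=\omega_k-\ell\zeta_k.$$

*There are annealing systems with $\rho_0=\pi_0$, $\pi_1=\pi$ and $\rho_T$ arbitrarily close to $\rho$ that have the following properties. For $s\in[\frac{k-1}n,\frac kn]$, the law of $x_{<k}$ under $\pi_s$ is its law under $\pi$, and an admissible flux satisfies*

$$G_s^+\le\frac{nT\zeta_k^2}{\eta(1-\bar\omega)^2}.$$

*Moreover, $D\le\sum_kB\max\zeta_k/(1-\bar\omega)$.*

*Proof.* Write $s=(k-1+t)/n$ with $t\in[0,1]$. Under $\pi_s$, give $x_{<k}$ its final law, and let $x_k$ be conditionally Bernoulli with parameter $\omega(t)=\eta+\zeta_kB(t)$. Let the later bits be independent Bernoulli$(\eta)$ variables. This path is $C^1$, because $r$ vanishes near the endpoints. The bound on $D$ follows from $-\partial_t\log\pi_s\le\omega'(t)/(1-\bar\omega)$.

During stage $k$, resample only $x_k$ from its conditional law, at rate $nr(t)/T$. Let $\Lambda(t)$ be $\omega(t)$ minus the conditional probability of $x_k=1$ under the process. Then $\Lambda'=\zeta_k\sqrt r-r\Lambda$ and $\Lambda(0)=0$. So $\Lambda(1)=\ell\zeta_k$, and the output law is $\rho$.

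On an edge that changes $x_k$ from $0$ to $1$, the flux and capacity are

$$J_s=\pi_s(x_{-k})\,n\zeta_k\sqrt r,\qquad c_s=\pi_s(x_{-k})\,\omega(1-\omega)\,nr/T.$$

All other fluxes vanish. When $r>0$, the outgoing energy at the endpoint with $x_k=0$ is $nT\zeta_k^2/(\omega(1-\omega)^2)$. When $r=0$, the flux is zero.

Finally, add a small constant to every capacity of the hypercube, so that all capacities are positive. This keeps the path and the flux, and it can only decrease $G^+$. The resulting change in $\rho_T$ tends to zero with the constant. □

### C.2 Main argument

The upper bound follows from Corollary 1(ii) and Lemma 2.

For the lower bound, fix $r$ with $B=1$, and take $\eta=1/4$, $\bar\omega=1/2$ and $\gamma_0=\ell/4$. Lemma 4 gives $D\le n/2$, and $G_s^+\le16nT\zeta_k^2$ during stage $k$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(\rho\|\pi)\ge2\ell^2\sum_k\mathbb E_\rho\zeta_k^2.\tag{10}$$

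**The linear term.** Let $n=\lceil a\wedge\Delta\rceil$ and $\zeta_k=\frac14\sqrt{(a\wedge\Delta)/n}$. Then $D\le\Delta$ and $\mathcal A^{(p)}\le aT$. By (10), $\mathcal K_p(a,\Delta)\ge2\gamma_0^2(a\wedge\Delta)$.

**The tail term.** Let $n=\lceil\Delta\rceil$, and let $x_0$ be Bernoulli$(\delta)$. Set $\zeta_k=\frac14\mathbf 1_{F_k}$, where

$$F_k=\Big\{x_0=1,\ \ x_1+\dots+x_j\le\tfrac{1-\gamma_0}2\,j\ \text{ for all }1\le j<k\Big\}.$$

These events decrease in $k$. On $F_k$, the bit $x_k$ has conditional mean $1/2$ under $\pi$ and $1/2-\gamma_0$ under $\rho$. Hoeffding's inequality gives $\pi(F_k)\le\delta e^{-\gamma_0^2(k-1)/2}$. A random walk with negative drift stays nonpositive forever with positive probability, so $\rho(F_k)\ge c_0\delta$ for a universal $c_0>0$. Consequently,

$$\frac{\mathcal A^{(p)}}T\le\sum_k\pi(F_k)^{1/p}\le\frac{\delta^{1/p}}{1-e^{-\gamma_0^2/(2p)}}\le\frac{4p\,\delta^{1/p}}{\gamma_0^2},\qquad\mathrm{KL}(\rho\|\pi)\ge2\gamma_0^2c_0\,\delta\Delta.$$

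Choose $\delta=\min\{1/2,(\gamma_0^2a/(4p))^p\}$. The larger of the two lower bounds gives the claim.

The last assertion of the theorem follows because $p\log p=(\gamma+o(1))\log\Delta$ and $p=o(\log\Delta)$. □

## D PROOF OF THEOREM 3

We use the following observation twice. Suppose a continuous semimartingale $Y$ satisfies $d\langle Y\rangle_s\ge c\,ds$ with $c>0$. Then $Y_s$ has no atoms for almost every $s$. Indeed, if $Y'$ is an independent copy, the occupation-time formula for $Y-Y'$ gives $\int_0^1\mathbb P(Y_s=Y_s')\,ds=0$.

### D.1 Comparison

Let $Y$ be any weak solution of (6), and take a $Q$-dominated system with $\rho_0=\pi_0$. Set $k(z)=(e^z-1-z)\mathbf 1_{\{z>0\}}$ and

$$V(s,y)=\mathbb E_sk(\log f_s-y),\qquad\bar V(s,y)=\mathbb Ek(Y_s-y),\qquad u_s(y)=\pi_s(\log f_s>y).$$

We show that $w=V-\bar V$ is nonpositive.

**Derivatives.** The function $k$ is $C^1$ and satisfies $k-k'=-z_+$. Writing $\partial_y^+$ for the right derivative, we obtain

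$$\partial_y^+(w+\partial_yw)=u_s-U_s.\tag{11}$$

For $\Phi(u)=k(\log u-y)$ we have $\varphi(u)=\mathbf 1_{\{u>e^y\}}$. By (8) and (5), for almost every $s$ and all $y$,

$$\partial_sV(s,y)\le\Gamma_s(u_s(y))/(4T).\tag{12}$$

When $Y_s$ has no atoms, $U_s(Y_s)$ is uniform. Itô's formula, which applies to $C^1$ and piecewise $C^2$ functions, then gives

$$\bar V(s,y)-k(-y)=\frac12\int_0^s\mathbb E[\sigma_t^2\mathbf 1_{\{Y_t>y\}}]\,dt=\frac1{4T}\int_0^s\Gamma_t(U_t(y))\,dt.$$

If $Y_s$ has no atoms, the last integrand is continuous at $t=s$ for every $y$. Hence, for almost every $s$ and all $y$,

$$\partial_s\bar V(s,y)=\Gamma_s(U_s(y))/(4T).\tag{13}$$

**Behavior at infinity.** The function $\log f_s(x)$ is bounded in $(s,x)$. So $V=0$ and $w\le0$ for large $y$. For sufficiently negative $y$, we have $V=e^{-y}-1+y-\mathbb E_s\log f_s$. Since $\mathbb Ee^{Y_s}=1$,

$$\lim_{y\to-\infty}w(s,y)=\mathbb E_s[-\log f_s]-\frac1{4T}\int_0^s\Gamma_t(1)\,dt\le0.$$

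The inequality is (8) with $\Phi=-\log$ and $\chi=1$. The two formulas for $V$ at large $|y|$, the fact that $V$ is $C^1$, and (13) also show that $w$ is Lipschitz in $s$, uniformly in $y$.

**Maximum principle.** The function $m(s)=\sup_yw(s,y)_+$ is Lipschitz, and $m(0)=0$. If $m(s)>0$, the supremum is attained at some $y_*$. There $\partial_yw=0$ and $\partial_y^+\partial_yw\le0$, so (11) gives $u_s(y_*)\le U_s(y_*)$. For almost every such $s$, (12) and (13) yield

$$m'(s)=\partial_sw(s,y_*)\le0.$$

Therefore $m\equiv0$.

For $q>1$ we have $e^{qz}=q^2(q-1)\int_{\mathbb R}k(z-y)e^{qy}\,dy$. Hence $\mathbb E_1f_1^q\le\mathbb Ee^{qY_1}$. Both sides equal $1$ at $q=1$, so their right derivatives there give $\mathrm{KL}(\rho_T\|\pi_1)\le\mathbb E[Y_1e^{Y_1}]$.

### D.2 Existence and sharpness

Apply Lemma 4 for large $n$, with $\eta=n^{-1/2}$ and $\bar\omega=2\eta$. Use functions $r_n$ that increase to $1/(2t)$ on $(0,1)$. Then $B\le\sqrt2$, and dominated convergence gives $\ell\to2^{-1/2}$.

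We define the $\zeta_k$ recursively. Let $Z_k$ be the likelihood ratio of $(x_0,\dots,x_k)$ under $\rho$ relative to $\pi$, so that $Z_0=1$. Set

$$R_k=\pi(Z_{k-1}\ge z)\big|_{z=Z_{k-1}},\qquad\zeta_k^2=\frac{\eta(1-2\eta)^2}{nT}\min_{s\in[\frac{k-1}n,\frac kn]}Q_s(R_k).$$

Then $\zeta_k=O(n^{-3/4})$, so $\omega_k=(1+o(1))\eta\le\bar\omega$. During stage $k$ we have $G_s^+\le Q_s(R_k)$. Since $\pi(R_k\le u)\le u$ for all $u$, these systems are $Q$-dominated.

Under $\pi$, write $Z_k=Z_{k-1}(1+\xi_k)$. The variables $\xi_k$ are martingale differences, and uniformly in $k$ and $x$,

$$|\xi_k|=O(n^{-1/4}),\qquad\mathbb E[\xi_k^2\mid x_{<k}]=\frac{\ell^2\zeta_k^2}{\omega_k(1-\omega_k)}=(1+o(1))\frac{Q_{k/n}(R_k)}{2nT}.$$

Define

$$Y^n_s=\log Z_{\lfloor ns\rfloor},\qquad N^n_s=\sum_{k\le ns}\xi_k,\qquad K^n_s=\frac1{2T}\int_0^sQ_t(R_{\lfloor nt\rfloor+1})\,dt.$$

The predictable bracket of $N^n$ is $K^n+o(1)$. Taylor's formula and Doob's inequality give $Y^n=N^n-K^n/2+o(1)$, uniformly in probability.

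The slopes of $K^n$ lie between two positive constants, and the jumps of $N^n$ tend to zero. Hence $(N^n,K^n)$ is tight with continuous limit points (Jacod & Shiryaev, 2003, Theorem VI.4.13). The fourth moments of $N^n$ are bounded, so in any limit $(N,K)$ the process $N$ is a martingale with bracket $K$. Pass to a subsequence, use Skorokhod's representation, and put $Y=N-K/2$.

For almost every $s$, the variable $Y_s$ has no atoms. For these $s$, the tail functions of $Y_s^n$ converge uniformly to $U_s$. Thus $R_{\lfloor ns\rfloor+1}\to U_s(Y_s)$ almost surely. Bounded convergence gives

$$K_s=\frac1{2T}\int_0^sQ_t(U_t(Y_t))\,dt,$$

so $Y$ is a weak solution of (6).

Finally, $Z_n=\rho/\pi$. Fatou's lemma gives

$$\liminf_n\mathbb Eh(Z_n)\ge\mathbb E[Y_1e^{Y_1}],\qquad\liminf_n\mathbb EZ_n^q\ge\mathbb Ee^{qY_1}.$$

For each $n$, the output $\rho_T$ can be taken arbitrarily close to $\rho$. Together with Section D.1, this proves both equalities. □

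## E PROOF OF THEOREM 4

### E.1 Main argument

Write $m=m(x)=\sum_ix_i$. Throughout, $C$ denotes universal constants.

**Lemma 5 (Moments of the Ising flux).** *The path $\beta\mapsto\mu_\beta$ has an admissible flux, continuous in $\beta$, such that $G^+\le d^5$ for $\beta\le1/2$. Moreover, for all $\beta>0$ and $p\ge1$, with $\delta=|\beta-1|+d^{-1/2}$,*

$$\|G^+\|_{L^p(\mu_\beta)}\le Cd^2\Big(\frac{p^2\beta}\delta\mathbf 1_{\{\beta>1\}}+\frac{p^4(1+\beta)^3}{\beta d\,\delta^3}\Big).\tag{14}$$

**Upper bound.** Along $\pi_s=\mu_{s\beta}$, a change of variables gives

$$\mathcal A^{(p)}=\beta\int_0^\beta\|G^+\|_{L^p(\mu_{\beta'})}\,d\beta',$$

where $G^+$ is the energy in Lemma 5 at $\beta'$. The range $\beta'\le d^{-3}$ contributes at most $d^2$ to the integral.

On the remaining range we use (14). The first term in parentheses integrates to at most $Cp^2(\beta+\log d)$. The second integrates to at most $Cp^4$ on each of $[d^{-3},1/2]$ and $[1/2,2]$, and to at most $Cp^4\beta$ beyond $2$. Hence

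$$\mathcal A^{(p)}\le C\beta(1+\beta)d^2\,(p^2\log d+p^4).$$

Since $|\partial_\beta\log\mu_\beta|\le d/2$, we have $D\le\beta d/2$. Apply Corollary 1(iii) with $p=\max\{12,\log(\beta d/2)\}$.

**Lower bound.** Let $\beta=1$ and $m_i=m-x_i$. We have $\sum_im_i^2=(d-2)m^2+d$ and $\sum_im_ix_i=m^2-d$. Therefore

$$L_sm^2=\frac2d\sum_i\big(m_i\tanh(sm_i/d)-m_ix_i\big)\le-\frac{2(1-s)}d\,m^2+3.$$

Grönwall's inequality gives

$$\mathbb E_{\rho_T}m^2\le d+3\int_0^Te^{-(T-t)^2/(dT)}\,dt\le d+3\sqrt{dT}.$$

If $T=o(d^2)$, then $d^{-3/4}m\to0$ in probability under $\rho_T$. Under $\mu_1$, this variable converges in law to the density proportional to $e^{-z^4/12}$ (Ellis & Newman, 1978). So there are events whose $\rho_T$-probability tends to one and whose $\mu_1$-probability tends to zero. Data processing gives $\mathrm{KL}(\rho_T\|\mu_1)\to\infty$. □

### E.2 Proof of Lemma 5

**The flux.** There is a unique admissible flux that is invariant under permutations of the sites. It distributes $F(j)=\partial_\beta\mu_\beta(m\ge j+2)$ equally over the edges from level $m=j$ to level $m=j+2$. This is the flux obtained by symmetry reduction in Anonymous (2026), following He et al. (2026).

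For $j\ge-1$, spin-flip symmetry gives

$$F(j)=\frac1{4d}\mathrm{Cov}_{\mu_\beta}\big(m^2,\mathbf 1_{\{|m|\ge j+2\}}\big)\ge0,$$

with equality if $j=-1$. So the flux points toward larger $|m|$. A move in that direction aligns a spin with the sum of the other spins, and hence has rate at least $1/(2d)$. Writing $x^i$ for $x$ with spin $i$ flipped, we obtain

$$G^+(x)\le2d\sum_i\big(J(x,x^i)_+/\mu_\beta(x)\big)^2.\tag{15}$$

Let $\beta\le1/2$, $j\ge0$ and $u=(j+1)/(d+1)$. Then

$$\frac{\mu_\beta(m=j+2)}{\mu_\beta(m=j)}=\frac{1-u}{1+u}\,e^{2\beta(j+1)/d}\le1.$$

Thus $F(j)\le(d^2/4)\,\mu_\beta(m=j)$, and (15) gives $G^+\le d^5$.

**Reduction to one dimension.** The classical Hubbard–Stratonovich identity states that $\mu_\beta=\int P_z\,\nu(z)\,dz$, where

$$P_z(x)=\prod_i\frac{e^{zx_i}}{2\cosh z},\qquad\nu(z)\propto e^{-dz^2/(2\beta)}\cosh^dz.$$

Let $(Z,X)$ have the corresponding joint law, and define

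$$S(z)=\partial_\beta\log\nu(z)=\frac d{2\beta^2}(z^2-\mathbb EZ^2),\qquad v(z)=\frac1{\nu(z)}\int_z^\infty S\nu.$$

The function $v$ is odd, and $\partial_\beta\nu=-(v\nu)'$. Consider

$$J(x,x^i)=-\int v(z)(x_i-\tanh z)P_z(x)\,\nu(z)\,dz.$$

This expression is antisymmetric because $x_i-\tanh z$ has mean zero under $P_z$. Integration by parts shows that it satisfies the continuity equation. It is permutation invariant, so it equals the flux above. Thus $|J(x,x^i)|\le2\mu_\beta(x)\,\mathbb E[|v(Z)|\mid X=x]$. By (15) and Jensen's inequality,

$$\|G^+\|_p\le8d^2\|v(Z)\|_{2p}^2.\tag{16}$$

**A length scale.** We have $(-\log\nu)'=d\,\psi$, where $\psi(z)=z/\beta-\tanh z$ is convex on $[0,\infty)$. Let $z_*\ge0$ be its largest zero. Then $\nu$ increases on $[0,z_*]$ and decreases on $[z_*,\infty)$.

For $\beta\le1$, we have $z_*=0$. For $\beta>1$, the relation $\beta=z_*\coth z_*$ gives $\beta\asymp1+z_*$ and $\beta-1\asymp z_*^2/(1+z_*)$. In particular, $z_*^2\asymp\beta(\beta-1)$.

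We claim that there is a length $l$ with

$$l^2\le C\beta(1+\beta)/(d\delta)\tag{17}$$

such that $\log\nu$ changes by at least $1$ on every interval of length $l$ contained in $[0,z_*]$ or in $[z_*,\infty)$. Fix $c_1\in(0,1)$ with $z-\tanh z\ge c_1\min\{z,z^3\}$ for $z\ge0$. There are three cases.

- Suppose $|\beta-1|\le c_1/(2\sqrt d)$. Then $\psi(z)\ge c_1d^{-3/4}/2$ for $z\ge d^{-1/4}$. So $z_*<d^{-1/4}$, and $l=(1+2/c_1)d^{-1/4}$ works.
- Suppose $\beta$ lies below this window. Then $\psi(z)\ge(1-\beta)z/\beta$, and $l^2=2\beta/(d(1-\beta))$ works.
- Suppose $\beta$ lies above the window. With $t=\tanh(z_*/2)$, we have $\psi(z_*/2)=-t^3/(1+t^2)$. Convexity gives $|\psi(z)|\ge(t^3/z_*)\operatorname{dist}(z,\{0,z_*\})$ for $z\ge0$. So $l^2=4z_*/(dt^3)$ works, and $t^3/z_*\asymp(\beta-1)/\beta^2$.

In each case (17) holds.

**Completion of the argument.** For $z>z_*$, let $I_z=[z,\infty)$. For $0<z<z_*$, let $I_z=[0,z]$. Splitting $I_z$ into intervals of length $l$ gives

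$$\nu(I_z)\le\frac{l\,\nu(z)}{1-e^{-1}}\le2l\,\nu(z).\tag{18}$$

Since $\int_0^\infty S\nu=0$, it follows that $|v(z)|\le2l\,\nu(I_z)^{-1}\int_{I_z}|S|\nu$. Hardy's inequality states that the averaging operator $F\mapsto u^{-1}\int_0^uF$ has norm at most $2$ on $L^{2p}$. Applying it in the variable $u=\nu(I_z)$ on each side of $z_*$ gives

$$\|v(Z)\|_{2p}\le4l\,\|S(Z)\|_{2p}.$$

Because $|\frac d{dz}\nu(I_z)|=\nu(z)$, inequality (18) also gives $\mathbb P(||Z|-z_*|>t)\le e^{-t/(2l)}$. Hence $\||Z|-z_*\|_q\le2ql$ for all $q\ge1$, and

$$\|Z^2-\mathbb EZ^2\|_{2p}\le2\|Z^2-z_*^2\|_{2p}\le C(p\,l\,z_*+p^2l^2).$$

Combining these estimates,

$$\|v(Z)\|_{2p}^2\le\frac{Cd^2}{\beta^4}\big(p^2l^4z_*^2+p^4l^6\big).$$

Insert (17) and $z_*^2\le C\beta(\beta-1)_+$, and then apply (16). This proves (14). □
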